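# Worst-Case Optimal Frequency Domain Bounds on Riccati Equation Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the change in the largest solution of the discrete algebraic Riccati equation (DARE) when the data $(A,B,C,R^{1/2})$, with $R\succ0$, move by at most $\epsilon$ in spectral norm. We assume that the nominal DARE has a stabilizing solution $P\succeq0$, but we do not assume detectability. The bound is explicit and holds for all $\epsilon<1/c$, where $c$ is the sum of the nominal closed-loop $\mathcal H_\infty$ gains from a state disturbance to the state and to the input. No larger radius depending only on $c$ is possible. We also prove matching lower bounds. Among problems with at most $n$ states, $c\le\gamma$, and $\|P\|,\|B\|,\|R^{-1}\|\le1$, the worst-case change is within universal constant factors of
$$\eta+\eta^2+\min\{1,\epsilon^2\gamma^3\},\qquad \eta=\epsilon\gamma\sqrt{\min\{n,\gamma\}},$$
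provided $n\ge2$, $\gamma\ge8$ and $\epsilon\le1/(2\gamma)$. The worst condition number in this class is therefore linear in $\gamma$ in fixed dimension, and of order $\gamma^{3/2}$ over all dimensions. The previous frequency domain bound is quadratic.

## I. Introduction

The gain of the linear-quadratic regulator (LQR) is computed from a solution of the DARE. When the model is uncertain, one needs to know how far this solution can move, and for which model errors the estimate is valid.

Konstantinov, Petkov and Christov [2] and Sun [3] gave operator-theoretic perturbation bounds. Mania, Tu and Recht [4] derived a bound in terms of a time domain stability constant, assuming observability. Simchowitz and Foster [5] obtained bounds in terms of the norm of the solution, for positive definite state costs. Dean et al. [6] bounded a related scalar, the excess cost of a robust controller, linearly in the $\mathcal H_\infty$-norm $\hat c$ of the closed-loop resolvent.

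The closest work is that of Newton, Balzano and Seiler [1]. For stabilizable and detectable problems, they bound the change in the DARE solution by a quantity of order $\hat c^{\,2}\epsilon$. Their bound holds below a threshold on $\epsilon$ that is not explicit.

We improve their theorem in three ways. Our constant $c$ equals $\hat c+O(\sqrt{\hat c})$ when $\|P\|$ and $\|R^{-1}\|$ are bounded.

1. **Radius.** Whenever the nominal DARE has a stabilizing positive semidefinite solution, our bound holds for all $\epsilon<1/c$. At $\epsilon=1/c$ the perturbed DARE can fail to have a solution.
2. **Rate.** For bounded $\|P\|$, the first-order coefficient drops from order $c^2$ to order $c\sqrt{\min\{n,c\}}$ with $n$ states. We also give the exact first-order term, with an explicit remainder on the whole radius.
3. **Optimality.** Up to half the radius, and under the mild parameter restrictions of Theorem 4.3, the bound is optimal in the worst case up to a universal factor. This holds jointly in $\epsilon$ and in prescribed bounds on the dimension, $c$, $\|P\|$, $\|B\|$ and $\|R^{-1}\|$.

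Section II states the problem. Section III expresses the perturbed LQR problem as a perturbed least-squares problem in $\mathcal H_2$. Section IV proves the two theorems and compares them with earlier bounds. The extremal examples are in the Appendix.

## II. Problem Formulation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The space $\ell_2$ consists of real square-summable sequences indexed by $k\ge0$, with norm $\|\cdot\|_2$.

The problem $\mathrm{LQR}(A,B,C,R)$ has $n_x$ states, state cost $C^\top C$, and control cost $R\succ0$. A *trajectory from $v$* is a pair $(x,u)$ of $\ell_2$ sequences with
$$x_0=v,\qquad x_{k+1}=Ax_k+Bu_k .$$
Its *output* is $(Cx,R^{1/2}u)$, and its cost $J(x,u)$ is the squared $\ell_2$ norm of the output. The associated DARE is
$$P=A^\top PA+C^\top C-A^\top PB\,(R+B^\top PB)^{-1}B^\top PA. \tag{1}$$
A solution $P\succeq0$ has gain $K=(R+B^\top PB)^{-1}B^\top PA$. It is *stabilizing* if $A-BK$ is Schur, meaning that all its eigenvalues lie in the open unit disk.

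**Lemma 2.1** ([7], [8]). *If $(A,B)$ is stabilizable and $(C,A)$ is detectable, then (1) has exactly one positive semidefinite solution, and this solution is stabilizing.*

Under stabilizability alone, (1) has a largest positive semidefinite solution $P$, and
$$v^\top Pv=\inf\{J(x,u):(x,u)\text{ is a trajectory from }v\}. \tag{2}$$
A stabilizing solution, when one exists, is this largest solution. Lemma A.1 proves these standard facts.

Consider two problems $\mathrm{LQR}(A_i,B_i,C_i,R_i)$, $i=1,2$, with the same dimensions. We call them *$\epsilon$-close* if each of
$$\Delta_A=A_2-A_1,\quad \Delta_B=B_2-B_1,\quad \Delta_C=C_2-C_1,\quad \Delta_R=R_2^{1/2}-R_1^{1/2}$$
has spectral norm at most $\epsilon$.

**Assumption 2.2.** The DARE of Problem 1 has a stabilizing solution $P_1\succeq0$, with gain $K_1$.

Our goal is to bound $\|P_2-P_1\|$ using only $\epsilon$ and Problem 1. Here $P_2$ is the largest positive semidefinite solution for Problem 2, and its existence will be part of the conclusion.

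This setting contains that of [1], where both problems are stabilizable and detectable and $R_1=R_2$. In that case $P_1$ and $P_2$ are the unique solutions from Lemma 2.1. We omit process noise because it plays no role in (1).

## III. Perturbation Bounds on the $\mathcal H_2$-norm

We identify a sequence $x$ with its transform $\sum_kx_kz^{-k}$. For a stable transfer matrix $G$, let $\|G\|_2$ and $\|G\|_\infty$ be its $\mathcal H_2$- and $\mathcal H_\infty$-norms. The second is the induced norm of $G$ on $\ell_2$. For a sequence $d$, the symbol $\|d\|_\infty$ means the $\mathcal H_\infty$-norm of its transform. Parseval's identity gives
$$\|Gd\|_2\le\min\{\|G\|_\infty\|d\|_2,\ \|G\|_2\|d\|_\infty\}. \tag{3}$$

The nominal closed loop is described by
$$\hat A:=A_1-B_1K_1,\qquad \hat C:=\begin{bmatrix}C_1\\-R_1^{1/2}K_1\end{bmatrix},\qquad \Phi:=(zI-\hat A)^{-1},\qquad F:=\hat C\Phi .$$
In this notation, (1) reads
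$$P_1=\hat A^\top P_1\hat A+\hat C^\top\hat C. \tag{4}$$

Let $S:=R_1+B_1^\top P_1B_1$. We parametrize inputs as $u=-K_1x+S^{-1/2}w$. In Problem 1, the transfer matrices from $w$ to the state, input and output are
$$W_x:=\Phi B_1S^{-1/2},\qquad W_u:=(I-K_1\Phi B_1)S^{-1/2},\qquad V:=\begin{bmatrix}C_1W_x\\R_1^{1/2}W_u\end{bmatrix}.$$
The optimal state from $v$ is $x^v_k:=\hat A^kv$, with transform $z\Phi v$. The optimal output is $e^v:=\hat Cx^v$. The first lemma collects standard facts from $\mathcal H_2$ control [9].

**Lemma 3.1.** *Under Assumption 2.2, the following hold for every $v$.*

(a) *$\|e^v\|_2^2=v^\top P_1v$, and $V$ is an isometry on $\ell_2$ whose range is orthogonal to $e^v$.*

(b) *$\|FX\|_2^2=\operatorname{trace}(X^\top P_1X)$ for every constant matrix $X$.*

(c) *$\langle e^v,Fd\rangle=\sum_{k\ge0}(x^v_{k+1})^\top P_1d_k$ for every $d\in\ell_2$.*

*Proof.* The trajectory of Problem 1 determined by $(v,w)$ has output $e^v+Vw$. By (14) in the Appendix,
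$$\|e^v+Vw\|_2^2=v^\top P_1v+\|w\|_2^2 .$$
Taking $w=0$, then taking $v=0$, and finally expanding the square proves (a).

Equation (4) gives $P_1=\sum_{j\ge0}(\hat A^\top)^j\hat C^\top\hat C\hat A^j$, which proves (b). Since $(Fd)_j=\sum_{k<j}\hat C\hat A^{j-1-k}d_k$, the same series gives (c) after the two sums are exchanged. ∎

Set $p_1:=\|P_1\|$, $r_1:=\|R_1^{-1}\|^{1/2}$ and $\hat c:=\|\Phi\|_\infty$. The last is the constant called $\hat c_{A1}$ in [1]. We use four further frequency domain constants:
$$\begin{aligned}
c&:=\|\Phi\|_\infty+\|K_1\Phi\|_\infty, &\qquad g&:=\|F\|_\infty,\\
h&:=\max_{|v|=1}\|\Phi v\|_2+\max_{|v|=1}\|K_1\Phi v\|_2, &\mu&:=\|W_x\|_\infty+\|W_u\|_\infty .
\end{aligned}\tag{5}$$
Submultiplicativity gives only $g\le\|\hat C\|\hat c$. The next lemma uses the classical positive-real form of the Lyapunov equation to replace $\hat c$ by its square root.

**Lemma 3.2.** *Under Assumption 2.2,*
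$$g^2\le2p_1\hat c,\qquad \max\{h,\hat c\}\le c\le\hat c+r_1g,\qquad \mu\le r_1(1+\|B_1\|\hat c).$$

*Proof.* Let $|z|=1$. From (4) and $\hat A\Phi=z\Phi-I$,
$$F^*F=\Phi^*P_1\Phi-(z\Phi-I)^*P_1(z\Phi-I)=zP_1\Phi+\bar z\Phi^*P_1-P_1\preceq2p_1\hat c\,I .$$
This is the first claim. The inequality $h\le c$ follows from (3). The lower block of $F$ is $-R_1^{1/2}K_1\Phi$, so $\|K_1\Phi\|_\infty\le r_1g$.

Since $S\succeq R_1$, we have $\|W_x\|_\infty\le r_1\|B_1\|\hat c$. Since $V$ is an isometry, $\|W_u\|_\infty\le r_1$. ∎

Our bounds are expressed through
$$f_1:=h+\min\{gh,\ c\sqrt{\operatorname{trace}P_1}\},\qquad f_2:=(1+g)\mu,\qquad \kappa:=2\sqrt{p_1}\,\min\{f_1,\ h+\sqrt{p_1}\,h^2\}. \tag{6}$$
These depend only on Problem 1. For a given perturbation, let $E:=\Delta_A-\Delta_BK_1$, and let $D$ be the symmetric solution of
$$D=\hat A^\top D\hat A+Y+Y^\top,\qquad Y:=\hat A^\top P_1E+C_1^\top\Delta_C+K_1^\top R_1^{1/2}\Delta_RK_1. \tag{7}$$
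The matrix $D$ is linear in the perturbation.

The next lemma describes every trajectory of Problem 2 through the nominal closed loop. Treating one direction $v$ at a time and applying the nominal gain to the perturbed plant follows [1]. Combining a small-gain expansion with an $\mathcal H_2$–$\mathcal H_\infty$ product bound is an idea used in [6].

**Lemma 3.3.** *Let Assumption 2.2 hold, and let the problems be $\epsilon$-close with $\theta:=\epsilon c<1$. Put $\bar\epsilon:=\epsilon/(1-\theta)$. Then $A_2-B_2K_1$ is Schur and $\|D\|\le\kappa\epsilon$. For each unit vector $v$, the outputs of the trajectories of Problem 2 from $v$ are exactly*
$$e^v+y+(V+N)w,\qquad w\in\ell_2,$$
*where the sequence $y$ and the linear operator $N$ satisfy*
$$\|y\|_2\le\bar\epsilon f_1,\qquad \|Nw\|_2\le\bar\epsilon f_2\|w\|_2,\qquad |2\langle e^v,y\rangle-v^\top Dv|\le\kappa\theta\bar\epsilon. \tag{8}$$

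*Proof.* We have $\|E\Phi\|_\infty\le\theta<1$. Hence
$$zI-(A_2-B_2K_1)=(I-E\Phi)(zI-\hat A)$$
is invertible for $|z|\ge1$, and $A_2-B_2K_1$ is Schur. The relation $u=-K_1x+S^{-1/2}w$ is therefore a bijection between $w\in\ell_2$ and the trajectories of Problem 2 from $v$.

For a pair of sequences $\xi=(x,u)$ and $s\in\{2,\infty\}$, write $[\xi]_s:=\|x\|_s+\|u\|_s$. Define the linear maps
$$d(\xi):=\Delta_Ax+\Delta_Bu,\qquad L\xi:=\big(\Phi d(\xi),\,-K_1\Phi d(\xi)\big),\qquad \Lambda\xi:=Fd(\xi)+(\Delta_Cx,\Delta_Ru).$$
Then
$$\|d(\xi)\|_s\le\epsilon[\xi]_s,\qquad [L\xi]_s\le\theta[\xi]_s,\qquad \|(\Delta_Cx,\Delta_Ru)\|_2\le\epsilon[\xi]_2. \tag{9}$$

The trajectory $\xi$ of Problem 2 determined by $(v,w)$ satisfies
$$x_{k+1}=\hat Ax_k+B_1S^{-1/2}w_k+d(\xi)_k .$$
With $\xi^v:=(x^v,-K_1x^v)$ and $Ww:=(W_xw,W_uw)$, this says $\xi=\xi^v+Ww+L\xi$. The output of $\xi$ is $e^v+Vw+\Lambda\xi$. This is the claimed representation, with
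$$y:=\sum_{j\ge0}\Lambda L^j\xi^v,\qquad N:=\Lambda(I-L)^{-1}W .$$
By (9), $\|\Lambda\xi\|_2\le\epsilon(1+g)[\xi]_2$. Together with $[Ww]_2\le\mu\|w\|_2$, this proves the bound on $N$.

Next, (9) gives $[L^j\xi^v]_2\le\theta^jh$ and $[L^j\xi^v]_\infty\le\theta^jc$. Apply both bounds in (3) to $Fd(L^j\xi^v)$, using $\|F\|_2^2=\operatorname{trace}P_1$. The result is
$$\|\Lambda L^j\xi^v\|_2\le\epsilon\theta^jf_1 .$$
Summing over $j$ proves the bound on $y$.

We estimate $|\langle e^v,\Lambda L^j\xi^v\rangle|$ in two ways. Cauchy–Schwarz bounds it by $\epsilon\theta^j\sqrt{p_1}f_1$. Lemma 3.1(c) and (9) bound it by $\epsilon\theta^j(p_1h^2+\sqrt{p_1}\,h)$. Hence
$$2|\langle e^v,\Lambda L^j\xi^v\rangle|\le\kappa\epsilon\theta^j .$$
For $j=0$, Lemma 3.1(c) and (7) give
$$2\langle e^v,\Lambda\xi^v\rangle=2\sum_{k\ge0}(x^v_k)^\top Yx^v_k=v^\top Dv .$$
Thus $\|D\|\le\kappa\epsilon$. Summing over $j\ge1$ gives the last bound in (8). ∎

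## IV. Main Results

### A. The perturbation bound

By (2) and Lemma 3.3, $v^\top P_2v$ is the value of a least-squares problem in $w$. The choice $w=0$ bounds it from above. For a bound from below, we must limit what is gained by optimizing $w$. The next lemma does this by a subspace angle estimate of the kind used by Wedin [10]. It avoids any estimate of the perturbed optimal closed loop, which is the step that leaves the radius in [1] implicit.

**Lemma 4.1.** *Let $V$ be an isometry between Hilbert spaces, let $e$ be orthogonal to its range, and let $N$ be an operator of norm at most $b$. Then for every $y$,*
$$0\le\|e+y\|^2-\inf_w\|e+y+(V+N)w\|^2\le\big(\|y\|+\min\{1,b\}\|e\|\big)^2 .$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the closure of the range of $V+N$. The middle expression equals $\|\Pi(e+y)\|^2$. It therefore suffices to prove $\|\Pi e\|\le b\|e\|$ when $b<1$. For every $w$,
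$$\|e+(V+N)w\|\ge\sqrt{\|e\|^2+\|w\|^2}-b\|w\|\ge\sqrt{1-b^2}\,\|e\|,$$
where the last step is Cauchy–Schwarz in $\mathbb R^2$. Taking the infimum gives $\|e\|^2-\|\Pi e\|^2\ge(1-b^2)\|e\|^2$. ∎

**Theorem 4.2.** *Let Problem 1 satisfy Assumption 2.2, and let Problem 2 be $\epsilon$-close to it with $\epsilon<1/c$. With the constants in (5) and (6), define*
$$\bar\epsilon:=\frac{\epsilon}{1-\epsilon c},\qquad \delta:=\big(\bar\epsilon f_1+\sqrt{p_1}\,\min\{1,\bar\epsilon f_2\}\big)^2 .$$
*Then $(A_2,B_2)$ is stabilizable, and the largest solution $P_2\succeq0$ of its DARE satisfies*
$$\|P_2-P_1\|\le\kappa\bar\epsilon+\delta, \tag{10}$$
$$\|P_2-P_1-D\|\le\kappa c\,\epsilon\bar\epsilon+\delta, \tag{11}$$
*where $D$ is given by (7). The solution $P_2$ is stabilizing if $(C_2,A_2)$ is detectable or if $\bar\epsilon f_2<1$.*

*Proof.* By Lemma 3.3, $K_1$ stabilizes Problem 2. Hence $P_2$ exists and satisfies (2). For a unit vector $v$,
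$$v^\top P_2v=\inf_w\|e^v+y+(V+N)w\|_2^2 .$$
By Lemma 3.1(a), Lemma 4.1 and (8), this equals $\|e^v+y\|_2^2-t$ for some $t\in[0,\delta]$. Therefore
$$v^\top(P_2-P_1)v-2\langle e^v,y\rangle=\|y\|_2^2-t .$$
Both terms on the right lie in $[0,\delta]$, so their difference has absolute value at most $\delta$. The last bound in (8) now gives (11), because $P_2-P_1-D$ is symmetric. Adding $\|D\|\le\kappa\epsilon$ and using $\epsilon+c\epsilon\bar\epsilon=\bar\epsilon$ gives (10).

If $(C_2,A_2)$ is detectable, then $P_2$ is stabilizing by Lemma 2.1. If $\bar\epsilon f_2<1$, then $V+N$ is bounded below and has closed range, so some trajectory attains the infimum. By (14) with $X=P_2$, this trajectory satisfies $u=-K_2x$, where $K_2$ is the gain of $P_2$. Thus $(A_2-B_2K_2)^kv$ is square-summable for every $v$, and $P_2$ is stabilizing. ∎

The right side of (11) is $O(\epsilon^2)$, so $D$ is the exact first-order change. All the constants can be computed from $\mathcal H_\infty$-norms and Lyapunov equations for Problem 1.

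### B. Optimality

Let $\omega(\epsilon)$ be the supremum of $\|P_2-P_1\|$ over all $\epsilon$-close pairs in which Problem 1 satisfies Assumption 2.2 and
$$n_x\le n,\qquad c\le\gamma,\qquad \|P_1\|\le p,\qquad \|B_1\|\le\beta,\qquad \|R_1^{-1}\|\le r^2. \tag{12}$$

**Theorem 4.3.** *Let $n\ge2$, $\gamma\ge8$, $p\ge1$, $\beta\ge0$, $r>0$ and $0<\epsilon\le1/(2\gamma)$. Define*
$$\eta:=\epsilon\gamma\sqrt{\min\{n,\gamma\}},\qquad \zeta:=\epsilon^2pr^2\gamma(1+\beta\gamma)^2,\qquad \Omega:=p\big(\eta+\eta^2+\min\{1,\zeta\}\big).$$
*Then*
$$\frac{\Omega}{2200}\le\omega(\epsilon)\le50\,\Omega. \tag{13}$$
*The lower bound already holds over pairs of stabilizable and detectable problems with $\|A_1\|\le3$, $c=\hat c$, $C_2=C_1$ and $R_2=R_1$.*

*Moreover, some problem satisfying Assumption 2.2 and (12), with $c=\gamma$, is $(1/\gamma)$-close to a problem whose DARE has no solution.*

*Proof.* For the upper bound, note that $\bar\epsilon\le2\epsilon$ and $\operatorname{trace}P_1\le np$. Lemma 3.2 gives $h\le\gamma$, $g\le\sqrt{2p\gamma}$ and $\mu\le r(1+\beta\gamma)$. Since $p\ge1$ and $2(1+\sqrt2)<5$,
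$$\bar\epsilon f_1\le5\sqrt p\,\eta,\qquad \bar\epsilon f_2\le5\sqrt\zeta,\qquad \kappa\bar\epsilon\le10p\eta .$$
Substituting in (10) gives
$$\|P_2-P_1\|\le p\big(10\eta+50\eta^2+50\min\{1,\zeta\}\big)\le50\,\Omega .$$

For the lower bound, suppose first that $\min\{n,\gamma\}\ge20$. Lemma A.3 then gives
$$\omega(\epsilon)\ge p\max\{\eta/90,\ \eta^2/2000\}.$$
If instead $\min\{n,\gamma\}<20$, then $\eta\le\sqrt{20}\,\epsilon\gamma$ and $\eta^2\le10\epsilon\gamma$. Lemma A.2 gives $\omega(\epsilon)\ge\frac78p\epsilon\gamma$, which implies the same inequality.

In both cases, Lemma A.4 gives $\omega(\epsilon)\ge p\min\{1,\zeta\}/48$. Hence $\Omega\le(90+2000+48)\,\omega(\epsilon)$, which proves (13). The three examples have the additional properties listed, and Lemma A.2 proves the final claim. ∎

The nominal problems in Lemmas A.2 and A.3 do not depend on $\epsilon$. Letting $\epsilon\to0$ therefore shows that the worst condition number under (12) has order
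$$p\,\gamma\sqrt{\min\{n,\gamma\}} .$$
The optimal exponent of $\gamma$ is thus $1$ in each fixed dimension, and $3/2$ for dimension-free bounds. For fixed $p,\beta,r$ and large $\gamma$, the order $\epsilon\gamma^2$ occurs in (13) only when $\epsilon$ is of order $1/\gamma$ and $n$ is at least of order $\gamma$.

The dimension drops out if $\Delta_A$ and $\Delta_B$ have Frobenius norm at most $\epsilon$. In that case Lemma 3.1(b) and (3) give $\|Fd(\xi)\|_2\le\epsilon\sqrt{p_1}\,[\xi]_\infty$, so $p_1$ can replace $\operatorname{trace}P_1$ in (6). The perturbations in Lemmas A.2 and A.4 have rank one. Hence (13) holds for this smaller class of perturbations with $\eta=\epsilon\gamma$.

Theorem 4.2 remains valid for $1/(2c)<\epsilon<1/c$. We do not claim that its growth as $\epsilon\uparrow1/c$ is optimal.

### C. Comparison with earlier bounds

The main theorem of [1] states that, for sufficiently small $\epsilon$,
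$$\|P_2-P_1\|\le\big(2\sqrt{p_1+1}+\epsilon f_0\big)\epsilon f_0,$$
where
$$f_0=2\hat c(1+\alpha)\big[1+8\hat c+4\hat c(\|C_1\|+\|R_1^{1/2}\|\alpha)\big],\qquad \alpha=r_1^2(\|B_1\|+1)(p_1+1)(\|A_1\|+1).$$
Since $\|K_1\|\le\alpha$ and $g\le\|\hat C\|\hat c$, we have $f_1\le c(1+g)\le f_0/8$. On every instance, $\kappa$ is therefore at most one eighth of their first-order coefficient. For bounded $p_1$ and $r_1$, the ratio of the two coefficients is $O(\sqrt{\min\{n_x,\hat c\}}/\hat c)$.

The operator bounds of [2] and [3] estimate the derivative of the DARE solution. The revised version of [1] notes that Sun's first-order estimate is generally tighter than its own. Inequality (11) gives $\|P_2-P_1\|=\|D\|+O(\epsilon^2)$, so no valid bound has a first-order term below $\|D\|$. Our error term is explicit for all $\epsilon<1/c$.

To compare with [4] and [5], we express Theorem 4.2 in their parameters.

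**Corollary 4.4.** *Let Assumption 2.2 hold, and let the problems be $\epsilon$-close.*

(a) *Suppose $\|\hat A^k\|\le\tau\varrho^k$ for all $k\ge0$, with $0<\varrho<1$. Put $T:=\tau^2/(1-\varrho^2)$ and $M:=T+r_1^2p_1$. If $6M\epsilon\le1$ and $\epsilon T^2p_1r_1^2(1+\|B_1\|)^2\le1$, then*
$$\|P_2-P_1\|\le290(1+p_1)M\epsilon .$$

(b) *If $C_1^\top C_1\succeq I$, $R_1=I$ and $\epsilon\le1/(8p_1)$, then $\|P_2-P_1\|\le96\,p_1^2\epsilon$.*

*Proof.* (a) We have $\hat c\le\tau/(1-\varrho)\le2T$ and $h\le\sqrt T+r_1\sqrt{p_1}\le\sqrt{2M}$. Lemma 3.2 gives
$$c\le3M,\qquad (1+g)^2\le8T(1+p_1),\qquad \mu\le2Tr_1(1+\|B_1\|).$$
Hence $\bar\epsilon\le2\epsilon$. Also $\kappa\le1+3p_1h^2\le6(1+p_1)M$ and $f_1\le(1+g)h$. The right side of (10) is at most $\kappa\bar\epsilon+2\bar\epsilon^2f_1^2+2p_1\bar\epsilon^2f_2^2$. These three terms are at most $12$, $22$ and $256$ times $(1+p_1)M\epsilon$, respectively.

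(b) Here $p_1\ge1$ and $\hat c\le g$, so Lemma 3.2 gives $g\le2p_1$ and $c\le4p_1$. Lemma 3.1(a) gives $h\le2\sqrt{p_1}$ and $\mu\le2$. Thus $\bar\epsilon\le2\epsilon$, $\kappa\le12p_1^2$, $f_1\le6p_1^{3/2}$ and $f_2\le6p_1$. The right side of (10) is at most $24p_1^2\epsilon+576p_1^3\epsilon^2\le96p_1^2\epsilon$. ∎

Proposition 1 of [4] assumes observability and $P_1\succeq I$. Its bound is $O(1)\,\epsilon T(1+p_1)^2(1+r_1^2)$ times positive powers of $1+\|A_1\|$ and $1+\|B_1\|$. Its range is contained in
$$\epsilon\le O(1)\,T^{-2}(1+p_1)^{-2}(1+\|B_1\|)^{-3}(1+r_1^2)^{-2}.$$
For perturbations of $(A,B)$, part (a) implies that result up to universal constants, without either assumption and without the factors in $\|A_1\|$. Their range is $O(\hat c^{-2})$, whereas Theorem 4.2 holds up to $1/c$. A second bound in [4] uses controllability constants, and we do not compare with it.

Under the hypotheses on $C_1$ and $R_1$ in part (b), the estimates of [5] give a change of order $p_1^3\epsilon$ for $\epsilon$ up to order $p_1^{-2}$. Part (b) gains a factor of order $p_1$ in both the bound and the range.

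## V. Conclusion

Treating the perturbed LQR problem as a least-squares problem around the nominal closed loop gives an explicit DARE perturbation bound for all $\epsilon<1/c$, assuming a stabilizing nominal solution. Under the conditions of Theorem 4.3, this bound determines the worst-case change up to a universal factor. The best numerical constants remain open, as does the joint dependence on the parameters as $\epsilon$ approaches $1/c$.

## Appendix A. Supplemental Lemmas

The first lemma is classical (see [8]). We include its short proof.

**Lemma A.1.** *Let $(A,B)$ be stabilizable and $R\succ0$. If $X\succeq0$ solves (1) and has gain $K_X$, then every trajectory from $v$ satisfies*
$$J(x,u)=v^\top Xv+\big\|(R+B^\top XB)^{1/2}(u+K_Xx)\big\|_2^2. \tag{14}$$
*There is a largest solution $P\succeq0$, and it satisfies (2). Every stabilizing solution $X\succeq0$ equals $P$.*

*Proof.* Completing the square in (1) gives
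$$|Cx_k|^2+|R^{1/2}u_k|^2=x_k^\top Xx_k-x_{k+1}^\top Xx_{k+1}+\big|(R+B^\top XB)^{1/2}(u_k+K_Xx_k)\big|^2 .$$
Summing over $k$ proves (14), since $x_k\to0$. Thus $v^\top Xv$ is at most the infimum in (2), with equality if $X$ is stabilizing.

For $t>0$, Lemma 2.1 gives a stabilizing solution $P_t$ for the state cost $C^\top C+tI$. Then $v^\top P_tv=\inf(J+t\|x\|_2^2)$, which decreases to the infimum in (2) as $t\downarrow0$. So $P_t$ converges to a matrix $P\succeq0$ satisfying (2). By continuity $P$ solves (1), and by the previous paragraph it is the largest solution. ∎

The remaining lemmas construct the examples for Theorem 4.3, with $n,\gamma,p,\beta,r,\eta,\zeta$ as defined there. Each example has one input, $R_1=R_2=r^{-2}$, $C_2=C_1$ and $K_1=0$, so that $c=\hat c$. Both $A_1$ and $A_2$ are Schur, except at the endpoint in Lemma A.2. Both problems are therefore stabilizable and detectable. We write $\mathbf e_j$ for the standard basis vectors.

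**Lemma A.2.** *There is a scalar problem satisfying (12), with $c=\gamma$, that has the following properties. For each $\epsilon<1/\gamma$, some $\epsilon$-close problem has $P_2-P_1\ge\frac78p\epsilon\gamma$. For $\epsilon=1/\gamma$, some $\epsilon$-close problem has no DARE solution.*

*Proof.* Let $\rho:=1-1/\gamma\ge7/8$. Take
$$A_1=\rho,\qquad A_2=\rho+\epsilon,\qquad B_1=B_2=0,\qquad C_1^2=p(1-\rho^2).$$
Then $P_1=p$ and $c=\gamma$. For $\epsilon<1/\gamma$,
$$P_2-P_1=p\,\frac{2\rho\epsilon+\epsilon^2}{1-(\rho+\epsilon)^2}\ge\frac{p\rho\,\epsilon\gamma}{1-\epsilon\gamma}.$$
For $\epsilon=1/\gamma$, the second DARE reads $P=P+C_1^2$, which has no solution. ∎

The next example produces the factor $\sqrt{\min\{n,\gamma\}}$. A pulse circulating in a ring of $m$ states divides its energy among $m$ resonant frequencies. It can therefore have amplitude $\sqrt m$ without increasing the order of the resolvent norm.

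**Lemma A.3.** *Let $\min\{n,\gamma\}\ge20$. There is a problem satisfying (12), with $\|A_1\|\le3$, such that for each $\epsilon>0$ some $\epsilon$-close problem has*
$$\|P_2-P_1\|\ge p\max\{\eta/90,\ \eta^2/2000\}.$$

*Proof.* Set $t:=\gamma/5$, $\rho:=1-1/t$ and $\sigma:=\sqrt{1-\rho^2}$, so that $\sigma^2\le2/t$. Let $m=4^q$ be the largest power of $4$ not exceeding $\min\{n/3,t\}$. Then
$$q\ge1,\qquad q+2m\le n,\qquad m\ge\min\{n,\gamma\}/20 .$$
Let $Z$ be the $q\times q$ nilpotent shift, with $Z\mathbf e_j=\mathbf e_{j+1}$ for $j<q$ and $Z\mathbf e_q=0$. Let $U$ be the $m\times m$ cyclic shift. Take $B_1=B_2=0$ and
$$A_1=\begin{bmatrix}2Z&0&0\\2\mathbf e_1\mathbf e_q^\top&\rho U&0\\0&0&\rho U\end{bmatrix},\qquad C_1=\sqrt p\,\sigma\begin{bmatrix}0&0&I_m\end{bmatrix}.$$
Form $A_2$ by placing $\epsilon I_m$ in block $(3,2)$ of $A_1$. Both matrices are block triangular and Schur. Also $\|A_1\|\le3$ and $P_1=\operatorname{diag}(0,0,pI_m)$.

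We first verify that $c\le\gamma$. For $|z|=1$,
$$\|(zI-2Z)^{-1}\|\le\sum_{k<q}2^k\le\sqrt m\le t,\qquad \|(zI-\rho U)^{-1}\|\le t .$$
Since $U^m=I$,
$$(zI-\rho U)^{-1}\mathbf e_1=\frac1{z^m-\rho^m}\sum_{k=0}^{m-1}z^{m-1-k}\rho^kU^k\mathbf e_1 .$$
The vectors $U^k\mathbf e_1$ in this sum are orthonormal. Moreover, $1-\rho^m\ge1-e^{-m/t}\ge m/(2t)$ because $m\le t$. So the displayed vector has norm at most $2t/\sqrt m$. The only nonzero off-diagonal block of $\Phi$ is
$$2(zI-\rho U)^{-1}\mathbf e_1\mathbf e_q^\top(zI-2Z)^{-1},$$
and its norm is at most $4t$. Hence $c\le5t=\gamma$.

Since $B_2=0$, the matrix $P_2$ is the observability Gramian of $(C_1,A_2)$. Consider the unit vectors $v=(\mathbf e_1,0,0)$ and $v'=(0,0,U^{-q-1}\mathbf e_1)$. The third block of $A_2^kv$ vanishes for $k\le q$. For $j\ge1$, the third blocks of $A_2^{q+j}v$ and $A_2^{q+j}v'$ are, respectively,
$$\epsilon\sqrt m\,j\rho^{j-1}U^{j-1}\mathbf e_1\qquad\text{and}\qquad\rho^{q+j}U^{j-1}\mathbf e_1 .$$
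Summing the Gramian series gives
$$v^\top P_2v'=\frac{p\epsilon\sqrt m\,\rho^{q+1}}{\sigma^2},\qquad v^\top P_2v=\frac{p\epsilon^2m(1+\rho^2)}{\sigma^4}.$$
Because $t\ge4^q\ge2(q+1)$, we have $\rho^{q+1}\ge1-(q+1)/t\ge1/2$. The two quantities are therefore at least $p\epsilon t\sqrt m/4$ and $p\epsilon^2t^2m/4$. Both are lower bounds on $\|P_2-P_1\|$, since $P_1v=0$. The claim follows from $\epsilon t\sqrt m\ge\eta/(5\sqrt{20})$. ∎

In the last example, the perturbation gives the input access to a penalized mode that is nominally uncontrollable.

**Lemma A.4.** *There is a two-state problem satisfying (12) such that for each $\epsilon>0$ some $\epsilon$-close problem has $\|P_2-P_1\|\ge p\min\{1,\zeta\}/48$.*

*Proof.* Let $\rho:=1-1/\gamma$ and $\sigma:=\sqrt{1-\rho^2}$. Then $\sigma^2\le2/\gamma$ and $\rho^4\ge1/2$. Take
$$A_1=\rho I_2,\qquad B_1=\beta\mathbf e_2,\qquad C_1=\sqrt p\,\sigma\mathbf e_1^\top,\qquad A_2=A_1+\epsilon\mathbf e_1\mathbf e_2^\top,\qquad B_2=B_1+\epsilon\mathbf e_1 .$$
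Then $P_1=p\,\mathbf e_1\mathbf e_1^\top$, $K_1=0$ and $c=\gamma$.

Let $H:=(z-\rho)^{-1}$ and $\phi_k:=\sigma\rho^k$, so that $\|\phi\|_2=1$. In Problem 2, the input $u=rw$ applied from $\mathbf e_1$ has cost
$$\|\sqrt p\,\phi+Gw\|_2^2+\|w\|_2^2,\qquad G:=\epsilon r\sqrt p\,\sigma(H+\beta H^2).$$
Since $\|H\|_\infty=\gamma$, we have $\|G\|_\infty^2\le2\zeta$. The adjoint of $H$ on $\ell_2$ satisfies
$$(H^*\phi)_k=\sum_{j>k}\rho^{j-1-k}\phi_j=\frac{\rho}{\sigma^2}\,\phi_k .$$
Consequently,
$$s:=\langle\phi,G\phi\rangle=\epsilon r\sqrt p\;\frac\rho\sigma\Big(1+\frac{\beta\rho}{\sigma^2}\Big),\qquad s^2\ge\frac{\rho^4\zeta}{8}\ge\frac\zeta{16}.$$
The choice $w=-a\phi$ has cost at most $p-2a\sqrt p\,s+a^2(1+2\zeta)$. Minimizing over $a$ and using (2) gives
$$\mathbf e_1^\top(P_1-P_2)\mathbf e_1\ge\frac{ps^2}{1+2\zeta}\ge\frac{p\zeta}{16(1+2\zeta)}\ge\frac{p\min\{1,\zeta\}}{48}.$$
∎
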